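# Fitting smallest enclosing balls by averaging: how far beyond Bregman?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen showed that the center of a smallest enclosing Bregman ball is a functional average of the data, and used this to extend the Bădoiu–Clarkson algorithm. We ask which other distortions allow the same treatment. We answer in every dimension $d\ge3$, for smooth distortions that increase along rays and have compact balls. Centers are unique and are averages if and only if, for each radius, the centers at that distortion from a data point form pieces of Bregman spheres. The generator may change with the radius. The algorithm converges for all these distortions. If both dual balls have the property, every level set is that of a Bregman divergence, in projective coordinates, or of a logarithmic divergence. Symmetry leaves only nested ellipsoids and hyperbolic geometry. This extends the smooth case of the Garkavi–Klee theorem from norms to distortions. The classification fails in the plane.

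## 1 Introduction

Fix a way of averaging points. For which distortions does averaging produce the best summary of a dataset $\mathcal S$? The question has two versions:

(1.) When is the minimizer of the *average* distortion always the mean of $\mathcal S$?

(2.) When is the minimizer of the *maximal* distortion always a weighted mean of $\mathcal S$?

Under mild regularity, the answer to (1.) is the family of Bregman divergences [4]. Question (2.) is prompted by the work of Nock and Nielsen [14]. They found that the center of a smallest enclosing Bregman ball has the form $\nabla F^{-1}(\sum_i\alpha_i\nabla F(s_i))$, and they paired divergences with these *functional averages*. From this they derived an algorithm, BBC, which repeatedly averages the current center with the farthest point, as the Euclidean algorithm BC does [3]. The procedure makes sense for any distortion and any average. We determine when it is correct.

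Several sufficient conditions are known. Bauschke *et al.* characterize the center of a compact set for a given Bregman divergence [5]. Geodesic versions of BC have been analyzed on Riemannian manifolds [1] and in spaces of curvature bounded above [9]. Nielsen treats additive point weights [13].

The converses that we know of concern norms. Klee [10] and Garkavi [8] proved that a norm in dimension at least three is Euclidean if every bounded set has a minimax center in its closed convex hull. Sharper three-point versions are in [12, 16]. Norms are symmetric, homogeneous and translation invariant, whereas the Kullback–Leibler and Itakura–Saito divergences are neither symmetric nor translation invariant. In another direction, Kurose [11] and Wong [18] attach canonical divergences to statistical manifolds of constant curvature. That structure constrains only the low-order derivatives of a divergence on the diagonal.

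In this paper, we answer (2.) without symmetry, invariance or convexity of the distortion. Theorem 1 treats one family of balls. Theorem 2 treats the two dual families together, and singles out the level sets of Bregman divergences and of the logarithmic divergences of Pal and Wong [17, 18]. Section 2 fixes the setting, Section 3 proves the two theorems, and Section 4 gives consequences and examples. Section 5 states the limits of the results.

## 2 Definitions

Let $\mathcal X\subseteq\mathbb R^d$ be open and convex. We write $\mathrm{co}$ for the convex hull and $\mathbb S$ for the Euclidean unit sphere. Smooth means $C^\infty$.

A *distortion* is a continuous function $D:\mathcal X\times\mathcal X\to[0,\infty)$ that vanishes exactly on the diagonal, is smooth elsewhere, and satisfies two conditions. First, it increases when either point moves straight away from the other:
$$\langle\nabla_xD(x,c),x-c\rangle>0,\qquad\langle\nabla_cD(x,c),c-x\rangle>0\qquad(x\ne c).\tag{1}$$
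Second, every *ball* $\mathcal B_{c,r}=\{x\in\mathcal X:D(x,c)\le r\}$ is compact. The sets $\{c\in\mathcal X:D(x,c)\le r\}$ are the *dual balls*, and they need not be compact.

For $r>0$, the ray from $c$ with direction $u\in\mathbb S$ meets $\partial\mathcal B_{c,r}$ at a single point $x(c,r,u)$. This point depends smoothly on $(c,r,u)$ by the implicit function theorem.

A *generator* is a smooth function $F$ with positive definite Hessian $H_F$. Its Bregman divergence satisfies
$$D_F(x,c)=F(x)-F(c)-\langle x-c,\nabla F(c)\rangle,\qquad\nabla_cD_F(x,c)=H_F(c)(c-x).$$
In particular, it obeys (1).

For a finite nonempty set $\mathcal S\subset\mathcal X$, let $R(c)=\max_{s\in\mathcal S}D(s,c)$, and let $\mathcal A(c)$ be the set of points attaining this maximum. A *center* of $\mathcal S$ is a minimizer of $R$ over $\mathcal X$. We call $D$ *averaging* if every such $\mathcal S$ has a unique center and this center lies in $\mathrm{co}(\mathcal S)$.

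> **Algorithm 1:** $\mathrm{BC}_D(\mathcal S)$
>
> Pick any $c_1\in\mathcal S$;
>
> **for** $t=1,2,\dots$ **do** pick any $s_t\in\mathcal A(c_t)$ and set $c_{t+1}=\frac t{t+1}c_t+\frac1{t+1}s_t$.

A functional average $\psi^{-1}(\sum_i\alpha_i\psi(s_i))$ is an arithmetic one in the coordinates $\psi$, and we always work in those coordinates. Since $D_F(c,s)=D_{F^*}(\nabla F(s),\nabla F(c))$ for the Legendre conjugate $F^*$, BBC is Algorithm 1 with $D=D_{F^*}$. In this form, the squared Euclidean, Mahalanobis, Kullback–Leibler (on the orthant) and Itakura–Saito divergences of [14] are all distortions.

## 3 How far BC extends

**Theorem 1.** *Let $d\ge3$. For a distortion $D$, the following are equivalent.*

(a) *Every finite set has a unique center, and every run of $\mathrm{BC}_D$ converges to it.*

(b) *$D$ is averaging.*

(c) *For every finite $\mathcal S$, all local minimizers of $R$ lie in $\mathrm{co}(\mathcal S)$.*

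(d) *For each $r>0$ there is a generator $F_r$ on $\mathcal X$ such that $\nabla_cD(x,c)$ is a positive multiple of $\nabla_cD_{F_r}(x,c)$ whenever $D(x,c)=r$.*

*If the dual balls are compact, these are also equivalent to:*

(e) *For each $r>0$ there are a generator $F_r$ and a smooth function $\rho_r>0$ such that*
$$D(x,c)\le r\iff D_{F_r}(x,c)\le\rho_r(x).\tag{2}$$

The ratio $D_F(x,c)/\rho(x)$ is a Bregman divergence with a conformal factor, of the kind studied in [15, 19]. Section 4.3 shows that the dependence of the generator on $r$ cannot be removed.

### 3.1 From averages to Bregman spheres

Define $\nu_{c,r}:\mathbb S\to\mathbb S$ by
$$\nu_{c,r}(u)=-\frac{\nabla_cD(x,c)}{\|\nabla_cD(x,c)\|}\quad\text{evaluated at }x=x(c,r,u).$$
By (1), $\langle\nu_{c,r}(u),u\rangle>0$. Hence $\nu_{c,r}$ is homotopic to the identity, and so it is onto.

A finite list $\mathcal U$ of unit vectors *pins* $(c,r)$ if $0$ is interior to $\mathrm{co}(\nu_{c,r}(\mathcal U))$. Put $\mathcal S(c,r,\mathcal U)=\{x(c,r,u):u\in\mathcal U\}$.

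**Lemma 1.** *Assume* (b) *or* (c). *If $\mathcal U$ pins $(c,r)$, then $0\in\mathrm{co}(\mathcal U)$.*

*Proof.* It suffices to show that $c\in\mathrm{co}(\mathcal S(c,r,\mathcal U))$. For this set, pinning and Taylor's formula give $\delta>0$ with
$$R(z)\ge r+\delta\|z-c\|\qquad\text{whenever }\|z-c\|\le\delta.\tag{3}$$
This settles the claim under (c).

Assume (b). The center of an $m$-tuple depends continuously on the tuple, because it stays in the convex hull, limits of centers are centers, and centers are unique. For lists of a fixed length, $\delta$ in (3) can be chosen locally uniformly in $(c,r,\mathcal U)$. Therefore, among pinning triples, the property

> $c$ is the center of $\mathcal S(c,r,\mathcal U)$

is both closed and open. It is preserved along continuous paths of pinning triples.

Take any two distinct points, and let $\mathcal B_{c_0,r_0}$ be their smallest enclosing ball. Both lie on its boundary, since otherwise $c_0$ could be improved by moving toward the farther one. Join $(c_0,r_0)$ to $(c,r)$ by a path. Extend $\mathcal U$ to a finite list $\mathcal V$ that contains the directions of these two points from $c_0$ and pins every pair on the path. Any sufficiently dense list will do, since the maps $\nu$ along the path are onto and equicontinuous.

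The center of $\mathcal S(c_0,r_0,\mathcal V)$ is $c_0$, so the center of $\mathcal S(c,r,\mathcal V)$ is $c$. Now keep $c,r,\mathcal U$ fixed, and slide the other entries of $\mathcal V$ to an entry of $\mathcal U$. The list pins $(c,r)$ throughout. Thus $c$ is the center of $\mathcal S(c,r,\mathcal U)$, and (b) applies. □

**Lemma 2.** *Let $d\ge3$, and let $\nu:\mathbb S\to\mathbb S$ be continuous with $\langle\nu(u),u\rangle>0$. Suppose that $0\in\mathrm{int}\,\mathrm{co}(\nu(\mathcal U))$ implies $0\in\mathrm{co}(\mathcal U)$ for every finite $\mathcal U$. Then $\nu(u)=Au/\|Au\|$ for an invertible matrix $A$.*

*Proof.* Fix $a\in\mathbb S$. The convex hull of the image of $\{\langle a,u\rangle>0\}$ does not have $0$ in its interior, since otherwise the same would hold for a finite subset. So $\nu$ maps $\{\langle a,u\rangle\ge0\}$ into some hemisphere $\{\langle b(a),\cdot\rangle\ge0\}$.

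As $\nu$ is onto, the hemispheres obtained for $a$ and $-a$ cover $\mathbb S$. Hence $b(-a)=-b(a)$, and $u\perp a$ implies $\nu(u)\perp b(a)$. Also $\langle a,b(a)\rangle>0$, for otherwise $u=b(a)$ would satisfy $\langle u,\nu(u)\rangle\le0$.

Let $L$ be a linear subspace, and let $W$ be the span of $\nu(L\cap\mathbb S)$. No nonzero vector of $L$ is orthogonal to $W$, so $\dim W\ge\dim L$. For the same reason, the vectors $b(a)$ with $a\perp L$ span at least $d-\dim L$ dimensions. They are orthogonal to $W$, so $\dim W=\dim L$. Thus $\nu$ induces a continuous surjection $f$ of projective space, and the image of each projective subspace spans a subspace of the same dimension.

We show that $f$ is injective. Suppose that $f(p)=f(p')$ with $p\ne p'$. In a projective plane $\Pi$ through $p$ and $p'$, choose $z$ off the line $pp'$ with $f(z)\ne f(p)$. The lines $zp$ and $zp'$ map into the same line $P$. The set $O=\{y\in\Pi:f(y)\notin P\}$ is open in $\Pi$ and nonempty.

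Given $q\in zp\setminus\{z\}$, draw a line through $q$ and a point of $O$. It meets $zp'$ at some $q'\ne z$. For $\tilde q\in zp$ near $q$, the line $\tilde qq'$ still meets $O$. This forces $f(\tilde q)=f(q')$, because otherwise that line would map into $P$. So $f$ is locally constant on the connected set $zp\setminus\{z\}$. By continuity it is constant on $zp$, a contradiction.

A continuous injection of a circle into a circle is onto, so the bijection $f$ maps lines onto lines. By the fundamental theorem of projective geometry [2], such a bijection of a real projective space of dimension at least two is induced by an invertible matrix $A$. Then $\nu(u)=\pm Au/\|Au\|$. The sign is constant by continuity, and we absorb it into $A$. □

We have reached a minimax counterpart of Osband's principle for average losses [7]: on each sphere, $\nabla_cD(x,c)$ is parallel to $A(c-x)$. The factor of proportionality is unknown, and each data point supplies only one hypersurface of centers. This is nevertheless enough to integrate.

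**Lemma 3.** *For $d\ge3$, each of* (b) *and* (c) *implies* (d).

*Proof.* Fix $r$. Lemmata 1 and 2 give a matrix $A(c)$ representing $\nu_{c,r}$. Its columns have the form $m_j\nu_{c,r}(e_j)$. Scale it so that they sum to $\nu_{c,r}((1,\dots,1)/\sqrt d)$. By Cramer's rule, $A$ is then smooth in $c$.

Consider the pointwise independent 1-forms $\theta_j=\sum_iA_{ij}\,dc_i$. For a constant vector $v$, write $\theta_v=\sum_jv_j\theta_j$. For fixed $x$, the form
$$\omega=\sum_j(c_j-x_j)\theta_j$$
restricts to zero on the hypersurface $\{c:D(x,c)=r\}$. So does $d\omega$, and hence $\omega\wedge d\omega=0$ at the points of this hypersurface. With $\eta=\sum_jdc_j\wedge\theta_j$, this says that at the point $c$,
$$\theta_v\wedge\eta+\theta_v\wedge d\theta_v=0\qquad\text{whenever }c-v\in\partial\mathcal B_{c,r}.\tag{4}$$
The first term is linear in $v$ and the second is quadratic. Every line through $0$ contains two distinct nonzero vectors $v$ to which (4) applies. Therefore both terms vanish for all $v$.

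As $d\ge3$, the first identity gives $\eta=0$, which means that $A$ is symmetric.

The second gives $\theta_i\wedge d\theta_i=0$, so $d\theta_i=\sum_{k\ne i}b_{ik}\,\theta_k\wedge\theta_i$. Its polarization $\theta_i\wedge d\theta_j+\theta_j\wedge d\theta_i=0$ gives $b_{ik}=b_{jk}$ for distinct $i,j,k$. Hence $d\theta_i=\beta\wedge\theta_i$ for a single smooth form $\beta$. Differentiating, $d\beta\wedge\theta_i=0$ for all $i$, so $d\beta=0$.

Since $\mathcal X$ is convex, $\beta=dh$ for some function $h$. The forms $e^{-h}\theta_j$ are closed, so $e^{-h}A$ is a Jacobian matrix. Being symmetric, it is the Hessian of a function $F_r$. It is positive definite because $\langle Au,u\rangle>0$. □

### 3.2 From Bregman spheres to convergence

Assume (d), and let $|\mathcal S|\ge2$, the case of one point being trivial. Then $R$ is positive and locally Lipschitz, and $\mathcal A(z)\subseteq\mathcal A(c)$ for $z$ near $c$. With $F=F_{R(c)}$ and $H=H_F(c)$, we have
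$$\nabla_cD(s,c)=\lambda_sH(c-s),\qquad\lambda_s>0,\qquad s\in\mathcal A(c).\tag{5}$$
Call $c$ *balanced* if $c\in\mathrm{co}(\mathcal A(c))$. For a single Bregman divergence, this condition is known to characterize the center [5, Theorem 4.4]. Here the generator varies, and we use a mountain pass argument.

**Lemma 4.** *There is exactly one balanced point $c^*$. It is the unique center of $\mathcal S$ and the only local minimizer of $R$.*

*Proof.* If $c$ is not balanced, let $v$ be the element of $\mathrm{co}(\mathcal A(c))-c$ of least $H$-norm. Then $\langle H(s-c),v\rangle\ge\langle Hv,v\rangle>0$, so
$$\langle\nabla_cD(s,c),v\rangle<0\quad\text{for all }s\in\mathcal A(c),\qquad c+v\in\mathrm{co}(\mathcal S).\tag{6}$$
Thus every local minimizer of $R$ is balanced. So is every minimizer of $R$ on a compact convex set containing $\mathcal S$. Taking the sets $\mathrm{co}(\mathcal S\cup\{z\})$ for $z\in\mathcal X$, we see that it suffices to rule out two balanced points.

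First, a balanced point $c=\sum_{s\in\mathcal A(c)}\alpha_ss$ is a strict local minimizer. Indeed, by (d), $D_F(s,\cdot)$ is locally constant on the hypersurface $\{D(s,\cdot)=R(c)\}$, and increases across it in the same direction as $D(s,\cdot)$. So for $s\in\mathcal A(c)$ and $z$ near $c$, the numbers $D(s,z)-R(c)$ and $D_F(s,z)-D_F(s,c)$ have the same sign. One of them is positive when $z\ne c$, because
$$\sum_s\alpha_s\big(D_F(s,z)-D_F(s,c)\big)=D_F(c,z)>0.$$

Suppose now that $c'\ne c''$ are both balanced. Let $\bar r$ be the infimum of the values $r$ for which they lie in the same component of $\mathrm{co}(\mathcal S)\cap\{R\le r\}$. The intersection $\mathcal Z$ of these nested components is compact and connected, contains $c'$ and $c''$, and satisfies $R\le\bar r$. The set $\mathcal Z'=\mathcal Z\cap\{R=\bar r\}$ contains no balanced point, since such a point would be isolated in $\mathcal Z$.

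By (6) and a partition of unity, there is a continuous field $v$ on $\mathcal Z$ such that $z+v(z)\in\mathrm{co}(\mathcal S)$, $v(c')=v(c'')=0$, and (6) holds at every point of $\mathcal Z'$. By compactness, for small $\varepsilon>0$ the map $z\mapsto z+\varepsilon v(z)$ sends $\mathcal Z$ into $\mathrm{co}(\mathcal S)\cap\{R<\bar r\}$. The image is compact and connected, and it contains $c'$ and $c''$. This contradicts the choice of $\bar r$. □

The next proof uses the limit trajectory method of stochastic approximation [6].

**Lemma 5.** *Every run of $\mathrm{BC}_D$ converges to $c^*$.*

*Proof.* Place $c_t$ at time $\tau_t=\sum_{k\le t}1/k$ and interpolate linearly. The resulting path lies in $\mathrm{co}(\mathcal S)$ and has velocity $s_t-c_t$ on $(\tau_t,\tau_{t+1})$.

Let $\mathcal L$ be the compact set of limit points of $(c_t)$, and let $z$ maximize $R$ on $\mathcal L$. By the Arzelà–Ascoli theorem, suitable time shifts of the path converge locally uniformly to a Lipschitz curve $\gamma:\mathbb R\to\mathcal L$ with $\gamma(0)=z$.

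Iterates close to $\gamma(\tau)$ select only points of $\mathcal A(\gamma(\tau))$. Hence, for small $h>0$,
$$\gamma(\tau+h)-\gamma(\tau)+\int_\tau^{\tau+h}\gamma\ \in\ h\,\mathrm{co}(\mathcal A(\gamma(\tau))).$$
So, almost everywhere, $\gamma'=\sum_{s\in\mathcal A(\gamma)}\alpha_s(s-\gamma)$ for some probability vector $\alpha$.

Take a time at which $\gamma$ and $R\circ\gamma$ are both differentiable. For $s\in\mathcal A(\gamma)$, the nonnegative function $R\circ\gamma-D(s,\gamma)$ vanishes at that time, so its derivative vanishes too. By (5), $(R\circ\gamma)'=-\lambda_s\langle H(s-\gamma),\gamma'\rangle$. Multiplying by $\alpha_s/\lambda_s$ and summing gives
$$\Big(\sum_s\frac{\alpha_s}{\lambda_s}\Big)(R\circ\gamma)'=-\langle H\gamma',\gamma'\rangle.$$
Thus $R\circ\gamma$ is nonincreasing. It is maximal at $0$, so it is constant on $(-\infty,0]$, and there $\gamma'=0$ almost everywhere. It follows that $z$ is balanced, so $z=c^*$. Then $R\le R(c^*)$ on $\mathcal L$, and $\mathcal L=\{c^*\}$. □

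*Proof of Theorem 1.* The iterates stay in $\mathrm{co}(\mathcal S)$, so (a) implies (b). Each of (b) and (c) implies (d) by Lemma 3. Lemmata 4 and 5 show that (d) implies (a) and (c).

If the dual balls are compact, then $\{c:D(x,c)=r\}$ meets each ray from $x$ exactly once and is connected. Under (d), $D_{F_r}(x,\cdot)$ has a constant value $\rho_r(x)>0$ on this set. The value is smooth in $x$ by the implicit function theorem. Both divergences increase along rays from $x$, which gives (2), with equality on one side exactly when it holds on the other. Conversely, comparing outward normals in (2) gives (d). □

### 3.3 The two dual balls

A Bregman divergence has a further property: the centers of its dual balls are averages too, in the coordinates $\nabla F$. We now determine all distortions that share it.

Let $\varphi$ be a diffeomorphism from $\mathcal X$ onto an open convex set, and define
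$$D^*(\varphi(c),\varphi(x))=D(x,c).$$
For a generator $F$, put $y=\nabla F(c)$ and $G=\langle c,y\rangle-F(c)$. Let $\mathcal W_F$ be the space of functions of $c$ with basis $1,y_1,\dots,y_d,G$. It contains $D_F(x,\cdot)=G-\langle x,y\rangle+F(x)$. For every linear form $\Lambda$ on $\mathcal W_F$,
$$\Lambda(D_F(x,\cdot))=\kappa F(x)+a(x),\tag{7}$$
where $\kappa=\Lambda(1)$ and $a$ is affine. Each pair $(\kappa,a)$ arises from exactly one $\Lambda$.

**Theorem 2.** *Let $d\ge3$, and suppose that $D$ and $D^*$ are distortions. Both are averaging if and only if, for each $r>0$, there are a generator $F$, a number $\kappa<1$ and an affine function $a$, with $\rho=\kappa F+a>0$, such that:*

(i) *$D(x,c)\le r\iff D_F(x,c)\le\kappa F(x)+a(x)$;*

(ii) *for some function $\sigma>0$, the functions $\sigma,\sigma\varphi_1,\dots,\sigma\varphi_d$ are a basis of the kernel of the form $\Lambda$ in* (7).

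The arbitrary function $\rho$ of Theorem 1 is thus reduced to $d+2$ parameters, and (ii) determines $\varphi$ up to a projective map. There are two cases.

If $\kappa=0$, complete $a$ to a basis $a,a_1,\dots,a_d$ of the affine functions, and use the projective coordinates $z_j=a_j/a$. Affine functions of $x$ divided by $a$ are affine in $z$. Hence $D_F(x,c)/a(x)$ is the Bregman divergence of $F/a$ in these coordinates.

If $\kappa\ne0$, let $T_c(x)=\rho(c)+\langle\nabla\rho(c),x-c\rangle$. Then
$$\kappa\,D_F(x,c)/\rho(x)=1-T_c(x)/\rho(x).\tag{8}$$
With $f=\log\rho$, the equation $D(x,c)=r$ becomes
$$\log\big(1+\langle\nabla f(c),x-c\rangle\big)-f(x)+f(c)=\log(1-\kappa).$$
The left side is the logarithmic divergence $L^{(1)}$ of [17, 18] when $\kappa<0$, and is $-L^{(-1)}$ when $\kappa>0$. This link between conformal and logarithmic divergences is known [19]. What we prove is that no other level sets occur.

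Suppose that $D$ and $D^*$ are averaging, and fix $r$. Both have compact dual balls, so Theorem 1(e) provides $F,\rho$ for $D$ and $\tilde F,\tilde\rho$ for $D^*$. Put
$$\Phi(x,c)=D_F(x,c)-\rho(x),\qquad\Psi(x,c)=D_{\tilde F}(\varphi(c),\varphi(x))-\tilde\rho(\varphi(c)).$$
Both functions have the sign of $D-r$, and both have nonzero differential where $D=r$. Hence $\Psi=\mu\Phi$ with $\mu$ smooth and positive.

Let $\chi=(\tilde F-\tilde\rho)\circ\varphi$. Each $\Psi(x,\cdot)$ is $\chi$ plus an affine function of $\varphi$, so it lies in $\mathcal V=\mathrm{span}(1,\varphi_1,\dots,\varphi_d,\chi)$.

**Lemma 6.** *There is a smooth $\sigma>0$ such that $\sigma\mathcal V=\mathcal W_F$.*

*Proof.* We use $y=\nabla F(c)$ as coordinates, and take all derivatives in $y$. The Hessian $g$ of $G$ is positive definite. The function $\Phi(x,\cdot)$ has gradient $c-x$ and Hessian $g$.

*Second derivatives.* Fix a point $c$. For $n\in\mathbb R^d$, let $f^n$ be the linear combination of the $\varphi_j$ whose gradient at this point is $n$. Let $\Gamma_n$ be its Hessian there, which is linear in $n$. Subtract from $\chi$ the combination with the same gradient. This gives a function $f^*$ with zero gradient at the point, and we call its Hessian $\tilde g$.

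For $x\in\partial\mathcal B_{c,r}$ and $n=c-x$, comparing gradients in $\Psi=\mu\Phi$ gives $\Psi(x,\cdot)=f^*+\mu(x,c)f^n+\text{const}$. The opposite boundary point $x'$ has $c-x'=-tn$ with $t>0$. Comparing Hessians at $x$ and at $x'$, we get
$$g-\Gamma_n=\frac{\tilde g}{\mu(x,c)},\qquad g+t\,\Gamma_n=\frac{\tilde g}{\mu(x',c)}\qquad\text{on }n^\perp.$$
Eliminating $\Gamma_n$ shows that $\tilde g$ is a positive multiple of $g$ on every hyperplane. As $d\ge3$, any two hyperplanes share a nonzero vector, so the multiple is the same for all. In particular $\tilde g\ne0$, and $\dim\mathcal V=d+2$.

It also follows that $\Gamma_n=\alpha(n)g$ on $n^\perp$ for some scalar $\alpha(n)$. On each hyperplane $u^\perp$, the function $\alpha(n)=\Gamma_n(u,u)/g(u,u)$ is linear. Any two vectors lie in a common hyperplane, so $\alpha$ is linear.

Write $\Gamma_n(u,u)-\alpha(n)g(u,u)=\langle n,Q(u)\rangle$. The quadratic map $Q(u)$ is parallel to $u$, that is, $u_iQ_j=u_jQ_i$. Hence $Q(u)=2\ell(u)u$ for a linear form $\ell$. Since $\ell$ depends smoothly on $\Gamma$ and $g$, letting $c$ vary gives a smooth 1-form $\ell=\sum_i\ell_i\,dy_i$. We have shown that every $f\in\mathcal V$ satisfies
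$$f_{ij}=\lambda G_{ij}+\ell_if_j+\ell_jf_i\tag{9}$$
for a smooth function $\lambda$ depending on $f$. Subscripts on $f$ and $G$ denote derivatives.

*Third derivatives.* Equation (9) has the classical form of a projective change of connection, and we use its integrability condition. At a given point, choose linear coordinates with $G_{ij}=\delta_{ij}$. Take distinct $i,j,k$, and $f\in\mathcal V$ with gradient $e_j$ there. Then $f_{ij}=\ell_i$, $f_{jk}=\ell_k$ and $f_{ik}=0$ at this point. Differentiating (9) gives
$$\partial_kf_{ij}=\lambda G_{ijk}+\partial_k\ell_i+\ell_i\ell_k,\qquad\partial_jf_{ik}=\lambda G_{ijk}+2\ell_i\ell_k.$$
These are equal. So the bilinear form $\partial_k\ell_i-\ell_i\ell_k$ vanishes on every $g$-orthogonal pair of vectors, and therefore equals $p\,g$ for a scalar function $p$.

In particular, $\ell$ is closed. The domain is diffeomorphic to $\mathcal X$, so there is $\sigma>0$ with $d\sigma=-\sigma\ell$. The Hessian of $\sigma$ is $-\sigma p\,g$. By (9), the Hessian of $\sigma f$ is $m\,g$, where $m=\sigma(\lambda-pf)$.

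Symmetry of third derivatives gives $(\partial_km)G_{ij}=(\partial_jm)G_{ik}$, so $m$ is constant. Thus $\sigma f-mG$ is affine in $y$, and $\sigma\mathcal V\subseteq\mathcal W_F$. The dimensions agree. □

*Proof of Theorem 2.* By Lemma 6, $\sigma\Psi(x,\cdot)\in\mathcal W_F$. Let $\tau(x)$ be its coefficient on $G$. Then $\sigma\Psi(x,\cdot)-\tau(x)\Phi(x,\cdot)$ is affine in $y$. It vanishes on the boundary of a compact dual ball, so it is zero:
$$\sigma(c)\Psi(x,c)=\tau(x)\Phi(x,c).$$
Setting $c=x$ shows that $\tau$ is smooth and positive. Differentiating in $x$ at $x=c$ gives $0=-\nabla(\tau\rho)$. After rescaling $\sigma$, we have $\tau\rho=1$, so
$$\sigma(c)\Psi(x,c)=D_F(x,c)/\rho(x)-1.\tag{10}$$

Let $\Lambda_0$ be the linear form on $\mathcal W_F$ that vanishes on $\sigma$ and on all the $\sigma\varphi_j$, with $\Lambda_0(\sigma\chi)=1$. Applying it to (10) gives
$$\Lambda_0(D_F(x,\cdot))=(1+\Lambda_0(1))\,\rho(x).$$
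If $\Lambda_0(1)=-1$, then $F$ is affine by (7), which is impossible. So $\Lambda=\Lambda_0/(1+\Lambda_0(1))$ gives $\rho=\kappa F+a$, together with (i) and (ii). If $\kappa\ge1$, then $\Phi(\cdot,c)$ is concave, zero on $\partial\mathcal B_{c,r}$ and negative at $c$. This is impossible too, so $\kappa<1$.

Conversely, assume (i) and (ii). Then $D$ satisfies Theorem 1(e). Put
$$E(x,c)=\frac{D_F(x,c)}{\rho(x)\sigma(c)},$$
and define $\tilde F$ by $\tilde F\circ\varphi=E(x_0,\cdot)$ for a fixed $x_0$. By (7) and (ii), $E(x,\cdot)-E(x_0,\cdot)$ is affine in $\varphi$. Moreover, $E(x,\cdot)$ has a nondegenerate minimum, equal to $0$, at $x$. Hence $\tilde F$ is a generator and $E(x,c)=D_{\tilde F}(\varphi(c),\varphi(x))$. Condition (i) now reads $D(x,c)\le r\iff E(x,c)\le1/\sigma(c)$, which is Theorem 1(e) for $D^*$. □

## 4 Consequences and examples

### 4.1 Separable distortions

For sums over coordinates, questions (1.) and (2.) have the same answer. This is a converse to the pairing of divergences with averages in [14].

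**Corollary 1.** *Let $d\ge3$, let $\mathcal X$ be a product of intervals, and let $D(x,c)=\sum_j\delta_j(x_j,c_j)$ be a distortion with $\delta_j(t,t)=0$. Then $D$ is averaging if and only if it is a Bregman divergence of a generator.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, note that each $\delta_j$ is nonnegative. It is smooth even on its diagonal, since $x$ and $c$ may differ in another coordinate. So its partial derivatives vanish on the diagonal. Taking $x-c$ along a coordinate axis in (d) now shows that $H_{F_r}(c)$ is diagonal.

For $s\ne t$, put $k_j(s,t)=\partial_t\delta_j(s,t)/(t-s)>0$. By (d), the ratio $k_1(x_1,c_1)/k_2(x_2,c_2)$ depends only on $c$ and $D(x,c)$.

Fix $c$ and $x_2\ne c_2$. By compactness of the balls, $\delta_3(\cdot,c_3)$ takes every nonnegative value. Any two values of $x_1\ne c_1$ can therefore be given the same total distortion by adjusting $x_3$. Hence $k_1(s,t)$ does not depend on $s$, and we may write it as $f_1''(t)$. Then
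$$\delta_1(s,t)=\int_s^tf_1''(w)(w-s)\,dw=D_{f_1}(s,t).$$
The other coordinates are treated in the same way. □

### 4.2 Symmetric distortions

**Corollary 2.** *Let $d\ge3$. A symmetric distortion is averaging if and only if one of the following holds:*

- *$\mathcal X=\mathbb R^d$, and for each $r>0$ there is a positive definite $Q_r$ with $D(x,c)\le r\iff(x-c)^TQ_r(x-c)\le1$;*
- *$\mathcal X$ is projectively equivalent to an open Euclidean ball, and $D$ is an increasing function of the hyperbolic distance of this Klein model.*

*Proof.* Suppose that $D$ is averaging, and fix $r$. In Section 3.3, take $\varphi$ to be the identity, $\tilde F=F$ and $\tilde\rho=\rho$. On the diagonal, (10) gives $\sigma\rho=1$. So (10) says that $D_F(x,c)/\rho(x)$ is symmetric.

We use the following observation. Let $\mathcal O$ be a nonempty open subset of Euclidean, spherical or hyperbolic space. Suppose that the closed balls of one fixed positive radius, centered in $\mathcal O$, have compact intersections with $\mathcal O$. Each such intersection is open and closed in the ball, so the ball lies in $\mathcal O$. Hence $\mathcal O$ is the whole space.

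If $\kappa=0$, the symmetric ratio is a Bregman divergence in the projective coordinates $z$. Taking mixed derivatives shows that its generator has constant Hessian. The observation gives $z(\mathcal X)=\mathbb R^d$. The function $1/a$ is affine in $z$ and positive, so it is constant. Thus $z$ is affine, $\mathcal X=\mathbb R^d$, and this level has the first form.

If $\kappa\ne0$, then $q(x,c)=\rho(c)T_c(x)$ is symmetric by (8). It is affine in $x$, so it is a symmetric bilinear form in $(1,x)$ and $(1,c)$, with $q(x,x)=\rho(x)^2$. The map $x\mapsto(1,x)/\rho(x)$ embeds $\mathcal X$ as an open subset of one component of the quadric $\{q=1\}$.

Differentiating $\rho=\sqrt{q(x,x)}$ twice identifies $\rho H_\rho=\kappa\rho H_F$ with the restriction of $q$ to the $q$-orthogonal complement of $(1,x)$. So the component is a sphere if $\kappa>0$, and a hyperbolic space if $\kappa<0$. By (8), the condition $D\le r$ reads $\cos(\mathrm{dist})\ge1-\kappa$ or $\cosh(\mathrm{dist})\le1-\kappa$, respectively.

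By the observation, $\mathcal X$ fills the component. This excludes the sphere, which is compact. So $\mathcal X$ is a Klein model. Its hyperbolic distance is its Hilbert metric, which depends only on $\mathcal X$. Since $\mathbb R^d$ is not a Klein model, the same alternative holds for all $r$.

Conversely, both alternatives satisfy Theorem 1(e), with $F_r(x)=x^TQ_rx$ and $F_r(x)=-\sqrt{q(x,x)}$ respectively. □

For a smooth norm, Corollary 2 gives the conclusion of Garkavi and Klee. It also applies to the Hilbert metric of a bounded convex domain with smooth boundary. In dimension at least three, that metric is averaging only when the domain is an ellipsoid.

### 4.3 Three examples

*The generator can depend on the radius.* On $\mathbb R^d$, for $x\ne c$, let $D(x,c)$ be the positive solution $r$ of
$$\sum_j(x_j-c_j)^2/r^j=1.$$
This distortion satisfies (2), so $\mathrm{BC}_D$ converges. Condition (d) forces $H_{F_r}$ to be proportional to $\mathrm{diag}(r^{-1},\dots,r^{-d})$. No single generator serves for two radii.

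*The logarithmic case occurs.* On the positive orthant, with $x_0=c_0=1$, let
$$D(x,c)=\log\Big(\frac1{d+1}\sum_{j=0}^d\frac{x_j}{c_j}\Big)-\frac1{d+1}\sum_{j=0}^d\log\frac{x_j}{c_j}.$$
This is the excess growth rate of [17, 18], and also the Itakura–Saito divergence per coordinate, minimized over a gain factor. It satisfies Theorem 2(i) with $F=-\prod_jx_j^{1/(d+1)}$, $a=0$ and $\kappa=1-e^r$. Since $D(x,c)=D(1/c,1/x)$, its centers are arithmetic means and its dual centers are harmonic means. The Itakura–Saito divergence has the same two means. So even the pair of averages does not determine the balls.

*Dimension three is necessary.* Let $D(x,c)=\|x-c\|$ for a smooth, strictly convex norm on the plane. Then $\nu$ is an odd homeomorphism of the circle, so it maps open half-circles onto open half-circles. Every $c\notin\mathrm{co}(\mathcal S)$ therefore admits a descent direction, and (c) holds. But (d) holds only if the unit ball is an ellipse.

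## 5 Conclusion

In dimension at least three, averaging with the farthest point is correct exactly for the distortions that are Bregman one radius at a time, in the sense of Theorem 1. Asking the same of the dual balls leaves only projective Bregman and logarithmic level sets.

These results have three limits. They assume smoothness and use all finite sets, whereas the theorems for norms need no smoothness and only triples. Theorem 2 needs both families of balls to be compact, so the Kullback–Leibler divergence is covered by Theorem 1 only. Finally, the convergence in Theorem 1 comes without a rate.
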